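# Dimension-Free Asymptotics for Minimum Composite Divergence Estimators under Cellwise and Casewise Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Agostinelli and Basu (2026) proved that the minimum composite density power divergence estimator (MCDPDE) is consistent and asymptotically normal when the numbers of variables, parameters and components are fixed. They left the case of growing dimension open.

We consider regular models on a compact product parameter space in which each component involves boundedly many parameters. We show that every coordinate of every global minimizer is root-$n$ consistent and asymptotically normal *with no restriction on the dimensions*, provided that the overlap pattern of the components satisfies a family of cut inequalities. This condition is also necessary for the conclusion to hold for all regular models with that pattern. It holds for complete pairwise and $m$-wise constructions and for lattices, and it fails for binary trees.

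Our bounds are non-asymptotic and permit misspecification. When the derivatives of the loss are bounded, an adversary may also corrupt a fraction $\epsilon$ of the data of each component. The coordinatewise Bahadur remainder is then $O(n^{-1}+\epsilon)$, and the largest error among $p$ parameters is $O(\sqrt{\log p/n}+\epsilon)$. For the Gaussian pairwise model in dimension $d$, we remove the compactness restriction when $\log d\le cn$. We also show that the estimated correlation matrix is positive definite with probability tending to one when $d=o(n)$ and the true matrix is well conditioned.

## 1 Introduction

Composite likelihoods make inference possible in large multivariate models by combining many small marginal or conditional likelihoods (Lindsay, 1988; Varin et al., 2011). Ghosh, Agostinelli and Basu (2026), henceforth GAB, obtained a robust version by applying the density power divergence (DPD) of Basu et al. (1998) to each component. Their main result, Theorem 3.1, gives consistency and a normal limit with sandwich covariance. In that result the data dimension $d$, the parameter dimension $p$ and the number of components $K$ are fixed. The proof constructs a consistent root of the estimating equation, which is not shown to minimize the non-convex objective globally.

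Fixed dimension is a serious restriction for this method. A Gaussian model with 50 variables has 1325 parameters, and GAB fit it to 500 observations in their simulations. Their concluding section asks for convergence rates, and for conditions that preserve robustness, when the dimensions grow.

The general theory of many parameters does not answer this question, since its normal approximations typically need $p^2/n\to0$ or more (Portnoy, 1988; He and Shao, 2000; Gauss and Nagler, 2024). Rates for composite and pseudo-likelihood estimators of growing dimension are available in particular discrete models (Massam and Wang, 2015; Stewart and Schweinberger, 2020).

Much larger dimensions can be handled when each margin is fitted separately. Loh and Tan (2018) obtained the entrywise rate $\sqrt{\log d/n}+\epsilon$ for rank-based covariance estimators under random cellwise contamination. Bücher et al. (2026) proved high-dimensional central limit theorems for collections of marginal M-estimators of tail dependence. The components of the MCDPDE, however, share parameters, so an error in one can spread to the others. Moreover, when $K$ is very large, some components will be fitted badly by chance. This leads to the question: *for which patterns of shared parameters does the fixed-dimensional theorem hold in every dimension?*

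We answer it for components of bounded size. Our contributions are the following.

(i) We define a stability constant $\Lambda$ from the weights and the overlap pattern alone. We prove moment bounds and a Bahadur representation for every global minimizer, in which $d$, $p$ and $K$ enter only through $\Lambda$ (Theorem 3.1).

(ii) We show that boundedness of $\Lambda$ is necessary and sufficient for dimension-free root-$n$ consistency, and for dimension-free asymptotic normality, over all regular models (Theorem 3.2). We bound $\Lambda$ for the usual constructions (Proposition 2.1).

(iii) We obtain simultaneous normal approximation, consistent standard errors, and dimension-free bounds on the effect of contamination.

(iv) For the Gaussian pairwise model, we treat the unrestricted parameter space and obtain the operator-norm rate $\sqrt{d/n}$ (Theorem 3.3).

The proofs borrow two ideas from elliptic regularity theory. One is to derive a Caccioppoli inequality directly from minimality (Giaquinta and Giusti, 1982), and the other is the hole-filling argument of Widman (1971). Decay of sensitivity with graph distance is known in optimization, for convex problems and for local solutions (Rebeschini and Tatikonda, 2015; Shin et al., 2021), and it is the closest precedent for our lattice example. It does not explain the complete pairwise construction, whose overlap graph has bounded diameter.

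Section 2 describes the setting and the stability constant. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendices A and B.

## 2 Composite DPD Estimation and Stable Designs

### 2.1 Model Set-up and Contamination

Let $X\in\mathbb R^d$ have distribution $G$. Consider marginal or conditional component densities $f_{\theta,k}$ with weights $w_k>0$, for $k=1,\dots,K$, where $\theta\in\Theta\subset\mathbb R^p$. For $\beta>0$, the loss of component $k$ is
$$
V_k(x\mid\theta)=\int f_{\theta,k}^{1+\beta}-\Big(1+\frac1\beta\Big)f_{\theta,k}^{\beta}(x)+\frac1\beta .
$$
For $\beta=0$ it is $-\log f_{\theta,k}(x)$. In a conditional component, the conditioning variables are held fixed in the integral. We suppose that $V_k$ depends on $\theta$ only through the subvector $\theta_{S_k}$, where $\emptyset\ne S_k\subset\{1,\dots,p\}$, and we use either $\theta$ or $\theta_{S_k}$ as its argument.

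Let $X_1,\dots,X_n$ be independent with distribution $G$, and let $0\le\epsilon\le1$. We observe $Y_1,\dots,Y_n$, about which we assume only the following:

> For each $k$, the vectors $Y_i$ and $X_i$ agree on the variables used by component $k$ for all but at most $\epsilon n$ indices $i$.

The changes may depend on the whole sample. Replacing $\epsilon n$ rows is allowed. If each component uses at most $m$ variables, so is replacing $\epsilon n/m$ cells in every column, which may leave no row intact.

Put
$$
h_k(\theta)=\mathrm E_G V_k(X\mid\theta),\qquad 
\widehat h_k(\theta)=\frac1n\sum_{i=1}^nV_k(Y_i\mid\theta),\qquad 
H=\sum_kw_kh_k,\qquad \widehat H=\sum_kw_k\widehat h_k .
$$
If necessary, the value of $V_k$ at a fixed parameter is subtracted before taking expectations. The target $\theta^*=T_\beta(G)$ minimizes $H$ over $\Theta$. The MCDPDE $\widehat\theta$ is any measurable global minimizer of $\widehat H$ over $\Theta$.

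### 2.2 The Stability Constant

We call $(S_k,w_k)_{k\le K}$ the *design*. Write $k\ni a$ when $a\in S_k$, and set
$$
D_{ab}=\sum_{k:\,a,b\in S_k}w_k,\qquad D_a=D_{aa},\qquad D=\operatorname{diag}(D_1,\dots,D_p).
$$
Every parameter is assumed to occur in some component, so that $D_a>0$.

Given $\Gamma\ge1$, a pair $(u,z)$ of vectors in $[0,\infty)^p$ satisfies the *cut inequalities* if
$$
\sum_{a\in A}D_au_a^2\le\sum_{a\in A}D_au_az_a+\Gamma\sum_{a\in A}\sum_{b\notin A}D_{ab}u_au_b
\qquad\text{for every }A\subset\{1,\dots,p\}. \tag{1}
$$
One may read $u$ as estimation error and $z$ as noise. Then (1) says that the error in any set of parameters must be accounted for by the noise in that set and the errors on its boundary.

**Definition 2.1.** The *stability constant* of a design is
$$
\Lambda(\Gamma)=\max\{\|u\|_\infty:(u,\mathbf 1)\text{ satisfies (1)}\}.
$$
A family of designs is *stable* if, for each $\Gamma\ge1$, the constants $\Lambda(\Gamma)$ are bounded over the family.

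The vector $u=\mathbf 1$ is feasible. Taking $A=\{1,\dots,p\}$ and applying the Cauchy–Schwarz inequality gives $\sum_aD_au_a^2\le\sum_aD_a$. Hence the maximum is attained, and $1\le\Lambda(\Gamma)<\infty$ for every single design.

### 2.3 Illustrative Examples

**Example 2.1 (Complete $m$-wise designs).** There is one component for each $m$-element subset $I$ of $\{1,\dots,d\}$, with weight in $[1,\omega]$. Each parameter $a$ has a label $T(a)\subset\{1,\dots,d\}$ of size at most $m$, and $S_I=\{a:T(a)\subset I\}$. Parameters with empty label are shared by all components. For $m=2$, this covers pairwise elliptical and copula models with parameters attached to variables and to pairs.

**Example 2.2 (Subexponential growth).** Starting from $A_0=\{a\}$, let $A_{j+1}$ be the union of the sets $S_k$ that meet $A_j$. Suppose that $\sum_{b\in A_j}D_b\le v(j)D_a$ for all $a$ and $j$, where $j^{-1}\log v(j)\to0$. This covers equally weighted finite-range components with local parameters on subsets of a fixed lattice $\mathbb Z^s$.

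**Example 2.3 (Binary trees).** There is one parameter at each vertex of the complete binary tree of height $h\ge1$, and one component of unit weight for each edge.

**Proposition 2.1.** *Suppose that $|S_k|\le q$ for all $k$, and put $Q=q^2\Gamma^2$.*

*(a) In Example 2.1, $\Lambda(\Gamma)^2\le2^{m(m+1)/2}(\omega Q)^{m+1}$ for every $d\ge m$.*

*(b) In Example 2.2, $\Lambda(\Gamma)^2\le\sum_{j\ge0}v(j)\{Q/(1+Q)\}^{j+1}<\infty$.*

*(c) In Example 2.3, $\Lambda(9)\ge(3/2)^{h/2}/12$.*

The first two families are therefore stable. The third is not, although each of its parameters occurs in at most three components.

## 3 Theoretical Properties

### 3.1 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_{L^r}=(\mathrm E|\xi|^r)^{1/r}$. The projection of $\Theta$ onto the coordinates in $S_k$ is denoted by $\Theta_k$.

**Assumption 3.1 (Parameter space).** We have $|S_k|\le q$ for all $k$. The set $\Theta$ is a product of compact intervals of length at most $B$, and each $\theta_a^*$ is at distance at least $1/B$ from the ends of its interval.

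**Assumption 3.2 (Smoothness and envelopes).** For all $x$ and $k$, the function $V_k(x\mid\cdot)$ is three times continuously differentiable near $\Theta_k$. Its partial derivatives of orders one to three are bounded in absolute value on $\Theta_k$ by $F_k(x)$. Put
$$
B_r=\max_k\|F_k(X)\|_{L^r},\qquad B_\infty=\max_k\sup_xF_k(x).
$$
We require $B_2\le B$.

**Assumption 3.3 (Identifiability).** For some $\lambda>0$ and all $\theta\in\Theta$,
$$
H(\theta)-H(\theta^*)\ge\lambda\sum_aD_a(\theta_a-\theta^*_a)^2 .
$$

We speak of the *bounded case* when $B_\infty\le B$, as happens in the examples below for $\beta>0$. The assumptions force $2\lambda\le B$, and we abbreviate $\Lambda=\Lambda(B/\lambda)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(q,B,\lambda)$. We do not assume convexity, correct specification, or weak dependence between components.

As in GAB, let $\psi_\beta=(1+\beta)^{-1}\sum_kw_k\nabla V_k$, and let $J_\beta=\mathrm E\nabla\psi_\beta$ and $K_\beta=\mathrm E\psi_\beta\psi_\beta^\top$, evaluated at $\theta^*$. The influence function and the sandwich covariance are
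$$
\mathrm{IF}(x)=-J_\beta^{-1}\psi_\beta(x\mid\theta^*),\qquad \Sigma_\beta=J_\beta^{-1}K_\beta J_\beta^{-1}.
$$

Assumption 3.3 can often be checked one component at a time. By summation, it follows from
$$
h_k(t)-h_k(\theta^*_{S_k})\ge\lambda|t-\theta^*_{S_k}|^2\qquad\text{for all }k\text{ and }t\in\Theta_k. \tag{2}
$$

**Example 3.1 (Gaussian and Student pairs).** Let $\beta>0$. Suppose that the components are correctly specified bivariate Gaussian densities, or Student densities with fixed degrees of freedom. Let all $\Theta_k$ be the same compact box of nondegenerate parameters, and let the true values lie in a fixed compact subset of its interior. The parameter derivatives of $f_t^\beta(x)$ are then bounded uniformly in $x$, so we are in the bounded case.

At the true value $s$, the left side of (2) is the DPD between $f_s$ and $f_t$. It is jointly continuous and is positive for $t\ne s$. Its Hessian at $t=s$ is the positive definite matrix $(1+\beta)\int\dot\ell_s\dot\ell_s^\top f_s^{1+\beta}$, where $\dot\ell_s$ is the score. Compactness gives (2), with $\lambda$ independent of $d$.

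**Example 3.2 (Ising models on a lattice).** Use the full conditionals of a correctly specified Ising model on a known subgraph of $\mathbb Z^s$, with fields and interactions in a fixed interval and true values bounded away from its ends. This is again a bounded case. The left side of (2) is at least a constant times the mean squared difference of the two linear predictors. Every configuration of the neighbours of a site has probability bounded below, so (2) holds uniformly in the graph.

### 3.2 Asymptotic Properties

Define the Bahadur remainder
$$
\mathcal R=\widehat\theta-\theta^*-\frac1n\sum_{i=1}^n\mathrm{IF}(X_i).
$$

**Theorem 3.1.** *Let $\beta\ge0$, and suppose that Assumptions 3.1–3.3 hold. For $r\ge2$, put $\delta_r=B_r\sqrt{r/n}+\epsilon B_\infty$, where $\epsilon B_\infty=0$ if $\epsilon=0$. Then, for all $n$, $d$, $p$ and $K$,*
$$
\max_{a\le p}\|\widehat\theta_a-\theta^*_a\|_{L^r}\le C\Lambda\delta_r, \tag{3}
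$$
$$
\max_{a\le p}\|\mathcal R_a\|_{L^{r/2}}\le C\big(\Lambda^3\delta_r^2+\Lambda\epsilon B_\infty\big). \tag{4}
$$

Let $W_1$ denote the Wasserstein distance of order one.

**Corollary 3.1 (Normality in every dimension).** *Under Assumptions 3.1–3.3, in the bounded case,*
$$
\sup_{\|v\|_1\le1}W_1\Big(\sqrt n\,v^\top(\widehat\theta-\theta^*),\ N(0,v^\top\Sigma_\beta v)\Big)\le C\Lambda^3\big(n^{-1/2}+\sqrt n\,\epsilon\big).
$$
*If $\epsilon=0$ and only $B_3\le B$ is assumed, the left side is at most $C\Lambda^3n^{-1/6}$.*

On a stable family with $\epsilon=o(n^{-1/2})$, any fixed number of coordinates is thus jointly asymptotically normal with the covariance found by GAB, however fast the dimensions grow. The second statement also applies to the maximum composite likelihood estimator, for which $\beta=0$.

**Corollary 3.2 (All coordinates together).** *Suppose that Assumptions 3.1–3.3 hold in the bounded case.*

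*(a) For $t\ge2$, with probability at least $1-e^{-t}$,*
$$
\|\widehat\theta-\theta^*\|_\infty\le C\Lambda\Big(\sqrt{\frac{t+\log p}{n}}+\epsilon\Big),\qquad
\|\mathcal R\|_\infty\le C\Lambda^3\Big(\frac{t+\log p}{n}+\epsilon\Big).
$$

*(b) If $n,p\ge2$ and $\min_a(\Sigma_\beta)_{aa}\ge s_0^2>0$, then for every rectangle $E\subset\mathbb R^p$,*
$$
\Big|P\big(\sqrt n(\widehat\theta-\theta^*)\in E\big)-N(0,\Sigma_\beta)(E)\Big|
\le C'\Big\{\Big(\frac{\log^5(pn)}n\Big)^{1/4}+\epsilon\sqrt{n\log(pn)}\Big\},
$$
*where $C'$ depends only on $(q,B,\lambda,\Lambda,s_0)$.*

**Remark 3.1.** The rate for $\|\widehat\theta-\theta^*\|_\infty$ is already optimal for the mean of $N(\mu,I_d)$, as long as it is below a small constant. The first term is forced by Fano's inequality, and the second by the usual two-point contamination argument (see Chen et al., 2018).

**Remark 3.2 (Fixed dimension).** In one fixed model, an interior minimizer with positive definite $J_\beta$ satisfies Assumptions 3.1 and 3.3 on any sufficiently small box centred at it. Then (3), (4) and the classical central limit theorem give the consistent, asymptotically normal root constructed by GAB. The price is that we ask for square-integrable envelopes, whereas their third-derivative envelope need only be integrable.

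### 3.3 Necessity of Stability

Fix $q$ and $\beta\ge0$, and let $\mathfrak D$ be a family of designs with $|S_k|\le q$. Call a sequence of estimation problems *regular* if its designs belong to $\mathfrak D$, its sample sizes tend to infinity, $\epsilon=0$, and Assumptions 3.1–3.3 and $B_3\le B$ hold with constants that do not vary along the sequence.

**Theorem 3.2.** *The following statements are equivalent.*

*(i) The family $\mathfrak D$ is stable.*

*(ii) For every regular sequence and every sequence of coordinates $a$, the variables $\sqrt n(\widehat\theta_a-\theta^*_a)$ are bounded in probability.*

*(iii) For every regular sequence and every sequence of coordinates $a$, the Prokhorov distance between the law of $\sqrt n(\widehat\theta_a-\theta^*_a)$ and $N(0,(\Sigma_\beta)_{aa})$ tends to zero.*

*More precisely, for every design with $|S_k|\le q$ and every $\Gamma\ge1$, there is a correctly specified Gaussian location model with that design for which*
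$$
\max_a(\Sigma_\beta)_{aa}^{1/2}\ge\eta\,\Lambda(\Gamma). \tag{5}
$$
*This model satisfies Assumptions 3.1–3.3 and $B_3\le B$, and the positive constants $\eta$, $B$ and $\lambda$ depend only on $(q,\beta,\Gamma)$.*

In particular, uniform regularity of the individual components does not suffice in growing dimension. On binary trees the asymptotic variance can grow like a power of $p$.

### 3.4 Robustness at a Fixed Level of Contamination

Corollary 3.1 is informative only for vanishing $\epsilon$. If contamination is instead part of the sampling distribution, its level may stay fixed, with $T_\beta(G)$ as the centre of the normal approximation.

**Proposition 3.1.** *Let $G_0$, with target $\theta_0$, satisfy Assumptions 3.1 and 3.2 in the bounded case, together with (2). Then $\sup_x\|\mathrm{IF}(x)\|_\infty\le\Lambda B/\lambda$ at $G_0$.*

*Suppose further that, for each $k$, the laws under $G$ and $G_0$ of the variables used by component $k$ are within total variation distance $\tau\le c/\Lambda$. Then*
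$$
\|T_\beta(G)-\theta_0\|_\infty\le C\Lambda\tau,
$$
*and $G$ satisfies Assumptions 3.1–3.3 with constants $(q,2B,\lambda/4)$.*

In the independent cellwise model of Alqallaf et al. (2009), with contamination probability $\epsilon_0$ per cell and components of $m$ variables, one can take $\tau=m\epsilon_0$. On a stable family, the permitted $\epsilon_0$ does not decrease with the dimension.

### 3.5 The Gaussian Pairwise Model

We now consider the principal example of GAB. Fix $\beta>0$ and $M\ge2$, and use all pairs with unit weights. Suppose that all bivariate margins of $G$ are Gaussian, with parameter $\theta_0$ satisfying
$$
|\mu_j|\le M,\qquad M^{-1}\le\sigma_j^2\le M,\qquad|\rho_{jk}|\le1-M^{-1}\quad(j\ne k).
$$
Let $\Theta$ be the box defined by these inequalities with $2M$ in place of $M$. The objective is defined on the larger set
$$
\Theta^\infty=(\mathbb R\times(0,\infty))^d\times(-1,1)^{d(d-1)/2}.
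$$
The parameter space of GAB is the part of $\Theta^\infty$ on which the correlation matrix $R$ is positive definite.

**Theorem 3.3.** *The following statements hold with constants depending only on $(\beta,M)$.*

*(a) For every $d\ge2$, Assumptions 3.1–3.3 and (2) hold in the bounded case, with $\theta^*=\theta_0$ and $\Lambda\le C$.*

*(b) If $\epsilon\le c$ and $\log d\le cn$, then with probability at least $1-Ce^{-cn}$ the estimator $\widehat\theta$ is the unique global minimizer of $\widehat H$ over $\Theta^\infty$.*

*(c) If $G$ is jointly Gaussian and $\epsilon=0$, then*
$$
\mathrm E\|\widehat R-R\|_{\rm op}\le C\|R\|_{\rm op}\Big(\sqrt{\frac dn}+\frac dn\Big).
$$
*If also $d=o(n)$ and the eigenvalues of $R$ are bounded away from zero and infinity, then with probability tending to one $\widehat R$ is positive definite and $\widehat\theta$ is the unique minimizer over the parameter space of GAB.*

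Positive definiteness is not a suitable constraint for larger $d$. For example, at $\beta=0$ the sample moments minimize every pairwise term. When $d\ge n\ge3$ the sample correlation matrix is singular, so the infimum over positive definite matrices is not attained.

### 3.6 Estimating Standard Errors

Let $\widehat\Sigma_\beta$ be the empirical sandwich estimator, obtained by replacing $G$ with the empirical distribution of the $Y_i$ and $\theta^*$ with $\widehat\theta$.

**Proposition 3.2.** *Suppose that Assumptions 3.1–3.3 hold in the bounded case, with fixed constants and bounded $\Lambda$. If $\nu_n=\sqrt{\log(2p)/n}+\epsilon\to0$, then $\widehat\Sigma_\beta$ exists with probability tending to one, and*
$$
\max_{a,b}|(\widehat\Sigma_\beta-\Sigma_\beta)_{ab}|=O_P(\nu_n).
$$

## 4 Discussion and Future Directions

For uniformly regular components of bounded size, the validity of coordinatewise asymptotics is governed by how the components share parameters. On a stable design, the number of parameters matters only for simultaneous statements, and then only through its logarithm.

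Three limits of the results should be noted. First, the constants depend on $q$ and on the regularity of the components. We therefore do not cover dense Ising pseudo-likelihoods, or the ordered gamma model of GAB with growing $d$, whose cumulative shape parameters diverge. Second, the general theorem uses a compact product parameter space. We removed compactness for Gaussian pairs only when $\log d\le cn$. Third, Theorem 3.2 concerns all regular models with a given design, and a particular model may behave well on an unstable design. Finding the right condition for a single model, and treating growing $q$, are natural next problems.

## Appendix A Proofs of the General Results

Vectors and matrices indexed by $S_k$ are extended by zeros when they are summed over $k$. Likewise, $v_A$ is the vector that equals $v$ on $A$ and zero elsewhere. We write $\|\cdot\|_{\infty\to\infty}$ for the largest absolute row sum of a matrix.

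Put $\mathbf H_k=\nabla^2h_k(\theta^*)$ and $\mathbf H=\sum_kw_k\mathbf H_k=(1+\beta)J_\beta$. By dominated convergence, the partial derivatives of $h_k$ of orders one to three are bounded by $B$. Since $\theta^*$ is interior, Assumption 3.3 gives
$$
\nabla H(\theta^*)=0,\qquad\mathbf H\succeq2\lambda D,\qquad|\mathbf H_{ab}|\le BD_{ab}. \tag{6}
$$

### A.1 Three Lemmas

The first lemma shows that (1) survives weighted averaging. This is what removes the need for a union bound over components.

**Lemma A.1.** *If $(u,z)$ satisfies (1), then $\|u\|_\infty\le\Lambda(\Gamma)\|z\|_\infty$. If a random pair $(u,z)$ satisfies (1) almost surely and $u$ is bounded, then for $r\ge2$,*
$$
\max_a\|u_a\|_{L^r}\le\Lambda(\Gamma)\max_a\|z_a\|_{L^r}.
$$

*Proof.* For any $s>\|z\|_\infty$, the pair $(u/s,\mathbf 1)$ satisfies (1). This proves the first claim.

For the second, assume that the right side is finite. Fix $a_0$, let $W=u_{a_0}^{r-2}$ (with $W=1$ if $r=2$), and define
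$$
\bar u_a=(\mathrm EWu_a^2)^{1/2},\qquad \bar z_a=(\mathrm EWz_a^2)^{1/2}.
$$
Multiply (1) by $W$ and take expectations. By the Cauchy–Schwarz inequality, $\mathrm EWu_az_a\le\bar u_a\bar z_a$ and $\mathrm EWu_au_b\le\bar u_a\bar u_b$. Hence $(\bar u,\bar z)$ satisfies (1). The first claim and Hölder's inequality give
$$
\mathrm Eu_{a_0}^r=\bar u_{a_0}^2\le\Lambda(\Gamma)^2\max_a\mathrm EWz_a^2
\le\Lambda(\Gamma)^2\|u_{a_0}\|_{L^r}^{r-2}\max_a\|z_a\|_{L^r}^2,
$$
and the claim follows. ∎

**Lemma A.2.** *Suppose that Assumptions 3.1–3.3 hold.*

*(a) Let $\widetilde h_k$ be continuously differentiable functions with $\|\nabla\widetilde h_k-\nabla h_k\|_\infty\le\zeta_k$ on $\Theta_k$. Let $\widetilde\theta$ minimize $\widetilde H=\sum_kw_k\widetilde h_k$ over $\Theta$. Then (1) holds with $\Gamma=B/\lambda$ for*
$$
u_a=|\widetilde\theta_a-\theta^*_a|,\qquad z_a=\frac1{\lambda D_a}\sum_{k\ni a}w_k\zeta_k .
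$$

*(b) We have $\|\mathbf H^{-1}D\|_{\infty\to\infty}\le\Lambda/\lambda$. Consequently, $\|\mathrm{IF}_a(X)\|_{L^r}\le\Lambda B_r/\lambda$ and $\sup_x|\mathrm{IF}_a(x)|\le\Lambda B_\infty/\lambda$.*

*Proof.* (a) Put $\Delta=\widetilde\theta-\theta^*$ and fix $A$. Since $\Theta$ is a box, it contains $\theta^*+s\Delta_A$ and $\theta^*+s\Delta_A+\Delta_{A^c}$ for $0\le s\le1$. By Assumption 3.3 and the minimality of $\widetilde\theta$,
$$
\begin{aligned}
\lambda\sum_{a\in A}D_a\Delta_a^2
&\le\{H(\theta^*+\Delta_A)-H(\theta^*)\}-\{\widetilde H(\widetilde\theta)-\widetilde H(\theta^*+\Delta_{A^c})\}\\
&=\sum_{a\in A}\Delta_a\sum_{k\ni a}w_k\int_0^1\big\{\partial_ah_k(\theta^*+s\Delta_A)-\partial_a\widetilde h_k(\theta^*+s\Delta_A+\Delta_{A^c})\big\}\,ds .
\end{aligned}
$$
The integrand is bounded in absolute value by $\zeta_k+B\sum_{b\in S_k\setminus A}|\Delta_b|$. Dividing by $\lambda$ gives (1).

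(b) If $\mathbf Hv=Dy$, then (6) gives
$$
\lambda\sum_{a\in A}D_av_a^2\le v_A^\top\mathbf Hv_A=\sum_{a\in A}D_av_ay_a-v_A^\top\mathbf Hv_{A^c}.
$$
Thus (1) holds with $u_a=|v_a|$, $z_a=|y_a|/\lambda$ and $\Gamma=B/\lambda$. Lemma A.1 yields the matrix bound. For the remaining claims, write
$$
\mathrm{IF}(x)=-\mathbf H^{-1}D\,g(x\mid\theta^*),\qquad g(x\mid\theta)=D^{-1}\sum_kw_k\nabla V_k(x\mid\theta), \tag{7}
$$
and note that $|g_a(x\mid\theta)|\le\sum_{k\ni a}(w_k/D_a)F_k(x)$, where the weights sum to one. ∎

Let $h_{n,k}(t)=n^{-1}\sum_iV_k(X_i\mid t)$ be the objective of component $k$ on the clean sample. Let $Z_k$ be the largest absolute value on $\Theta_k$ of any first or second partial derivative of $h_{n,k}-h_k$.

**Lemma A.3.** *For $r\ge2$, we have $\|Z_k\|_{L^r}\le CB_r\sqrt{r/n}$.*

*Proof.* It suffices to treat one partial derivative $\partial$. By symmetrization, we may consider the process $n^{-1}\sum_ie_i\,\partial V_k(X_i\mid t)$, where the $e_i$ are independent random signs. Put $\bar F^2=n^{-1}\sum_iF_k(X_i)^2$.

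Given the data, the value of the process at a fixed point is sub-Gaussian with scale $\bar F/\sqrt n$. Its increments are sub-Gaussian with scale $\sqrt q\,\bar F|t-t'|/\sqrt n$. The index set is a box of dimension at most $q$ and side at most $B$. Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6) therefore bounds the conditional $L^r$ norm of the supremum by $C\bar F\sqrt{r/n}$. Finally, $\|\bar F\|_{L^r}\le B_r$ by Minkowski's inequality in $L^{r/2}$. ∎

### A.2 Proof of Theorem 3.1

The first and second partial derivatives of $\widehat h_k-h_{n,k}$ are bounded by $2\epsilon B_\infty$. Lemma A.2(a) thus applies to $\widehat h_k$ with $\zeta_k=Z_k+2\epsilon B_\infty$. By Lemma A.3 and Minkowski's inequality, $\|z_a\|_{L^r}\le C\delta_r$ for every $a$. Lemma A.1 now gives (3).

For (4), put $\Delta=\widehat\theta-\theta^*$ and $\xi_k=\nabla(h_{n,k}-h_k)(\theta^*)$. By (6) and (7),
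$$
(\mathbf H\mathcal R)_b=\sum_{k\ni b}w_k(\mathbf H_k\Delta+\xi_k)_b . \tag{8}
$$
We claim that, for every $b$,
$$
|(\mathbf H\mathcal R)_b|\le C\sum_{k\ni b}w_k\big(|\Delta_{S_k}|^2+Z_k|\Delta_{S_k}|+\epsilon B_\infty\big). \tag{9}
$$

Suppose first that $\widehat\theta_b$ is interior to its interval. Then $\partial_b\widehat H(\widehat\theta)=0=\partial_bH(\theta^*)$, so we may subtract
$$
0=\sum_{k\ni b}w_k\{\partial_b\widehat h_k(\widehat\theta)-\partial_bh_k(\theta^*)\}
$$
from (8). The difference $\partial_b\widehat h_k(\widehat\theta)-\partial_bh_k(\theta^*)-(\mathbf H_k\Delta+\xi_k)_b$ is the sum of the three terms
$$
\partial_b(\widehat h_k-h_{n,k})(\widehat\theta),\qquad
\partial_b(h_{n,k}-h_k)(\widehat\theta)-(\xi_k)_b,\qquad
\partial_bh_k(\widehat\theta)-\partial_bh_k(\theta^*)-(\mathbf H_k\Delta)_b .
$$
These are bounded by $2\epsilon B_\infty$, $CZ_k|\Delta_{S_k}|$ and $C|\Delta_{S_k}|^2$, respectively. This gives (9).

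Suppose next that $\widehat\theta_b$ is an endpoint. Then $B|\Delta_{S_k}|\ge1$ for all $k\ni b$, and so
$$
|(\mathbf H_k\Delta+\xi_k)_b|\le C|\Delta_{S_k}|+Z_k\le B|\Delta_{S_k}|\big(C|\Delta_{S_k}|+Z_k\big).
$$
Hence (9) holds in this case too.

By (9), (3), Lemma A.3 and the Cauchy–Schwarz inequality,
$$
\max_b\|(D^{-1}\mathbf H\mathcal R)_b\|_{L^{r/2}}\le C(\Lambda^2\delta_r^2+\epsilon B_\infty).
$$
The matrix $\mathbf H^{-1}D$ is deterministic, and its absolute row sums are at most $\Lambda/\lambda$. Since $r/2\ge1$, Minkowski's inequality gives (4). ∎

### A.3 Proofs of Corollaries 3.1 and 3.2

Let $\|v\|_1\le1$, $\xi=v^\top\mathrm{IF}(X)$ and $s^2=\mathrm E\xi^2=v^\top\Sigma_\beta v$. By (4) with $r=2$,
$$
\sqrt n\,\mathrm E|v^\top\mathcal R|\le C\Lambda^3(n^{-1/2}+\sqrt n\,\epsilon).
$$
If $s=0$, there is nothing more to prove. Otherwise, for independent copies $\xi_i$ of the centred variable $\xi$, the mean central limit theorem (Goldstein, 2010) states that
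$$
W_1\Big(n^{-1/2}\sum_i\xi_i,\ N(0,s^2)\Big)\le\frac{\mathrm E|\xi|^3}{s^2\sqrt n}.
$$
In the bounded case, Lemma A.2(b) gives $\mathrm E|\xi|^3\le C\Lambda s^2$. If only $B_3\le B$, it gives $\mathrm E|\xi|^3\le C\Lambda^3$. The distance is also at most $2s$, and $\min\{2s,\,C\Lambda^3/(s^2\sqrt n)\}\le C\Lambda n^{-1/6}$. This proves Corollary 3.1.

For Corollary 3.2(a), use Markov's inequality in the form $P(|\xi|>e\|\xi\|_{L^s})\le e^{-s}$, with $s=t+\log(2p)$. Apply it to each of the $2p$ variables in (3) and (4).

For part (b), we use two results stated in Chernozhukov et al. (2023, Section 3.1). The first concerns independent, identically distributed centred vectors whose coordinates are bounded and have variances bounded below. It says that their normalized sum and the Gaussian vector with the same covariance assign probabilities differing by at most $C'(\log^5(pn)/n)^{1/4}$ to any rectangle. The second is Nazarov's inequality: moving every face of a rectangle by at most $s$ changes its Gaussian probability by at most $C's\sqrt{\log(2p)}$.

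The first result applies to the vectors $\mathrm{IF}(X_i)$, by Lemma A.2(b). By part (a), with probability at least $1-1/n$,
$$
\sqrt n\|\mathcal R\|_\infty\le C'\{n^{-1/2}\log(pn)+\sqrt n\,\epsilon\}.
$$
Apply the second result with $s$ equal to this bound. The resulting term $n^{-1/2}\log^{3/2}(pn)$ is at most $(\log^5(pn)/n)^{1/4}$ whenever the latter is at most one. ∎

### A.4 Proof of Theorem 3.2

Statement (i) implies (ii) by (3). It implies (iii) by Corollary 3.1, since the Prokhorov distance is at most $W_1^{1/2}$. We now prove (5) and deduce the converse implications. Choose $u$ such that $(u,\mathbf 1)$ satisfies (1) and $\|u\|_\infty=\Lambda(\Gamma)$.

*Step 1: a flow.* Form a network on $\{1,\dots,p\}$ with an added source and sink. The arc from the source to $a$ has capacity $D_au_a$. The arc from $a$ to the sink has capacity $D_au_a^2$. For $a\ne b$, the arc from $b$ to $a$ has capacity $\Gamma D_{ab}u_au_b$.

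The cut that places $A$ on the side of the sink has capacity
$$
\sum_{a\in A}D_au_a+\Gamma\sum_{a\in A}\sum_{b\notin A}D_{ab}u_au_b+\sum_{a\notin A}D_au_a^2,
$$
which is at least $\sum_aD_au_a^2$ by (1). By the max-flow min-cut theorem (Ford and Fulkerson, 1956), some flow saturates all arcs into the sink.

Write the flow from the source to $a$ as $D_au_ay_a$, and the net flow from $b$ to $a$ as $D_{ab}u_au_b\phi_{ab}$. Set $y_a$ or $\phi_{ab}$ equal to zero when the corresponding capacity vanishes, and set $\phi_{aa}=0$. Then $0\le y_a\le1$, $\phi_{ab}=-\phi_{ba}$ and $|\phi_{ab}|\le\Gamma$. Conservation of flow gives
$$
D_au_a-\sum_bD_{ab}\phi_{ab}u_b=D_ay_a . \tag{10}
$$
When $u_a=0$, both sides of (10) vanish by our conventions.

*Step 2: component Hessians.* Let $\Phi_k=(\phi_{ab})_{a,b\in S_k}$. If $u_{S_k}=0$, let $J^{(k)}$ be the identity on $\mathbb R^{S_k}$. Otherwise, put $e=u_{S_k}/|u_{S_k}|$ and $v=-\Phi_ke$, so that $v\perp e$ and $|v|\le q\Gamma$, and define
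$$
J^{(k)}=I-\tfrac12ee^\top+\tfrac12(e+2v)(e+2v)^\top .
$$
In both cases,
$$
\tfrac12I\preceq J^{(k)}\preceq(2+2q^2\Gamma^2)I,\qquad J^{(k)}u_{S_k}=(I-\Phi_k)u_{S_k}.
$$
By (10), the matrix $J=\sum_kw_kJ^{(k)}$ satisfies $Ju=Dy$.

*Step 3: the model.* Take $\Theta=[-1,1]^p$, with true parameter $0$. Let $X=(X^{(1)},\dots,X^{(K)})$, and let component $k$ be the marginal law $X^{(k)}\sim N(\theta_{S_k},\Omega_k)$. Writing $s_k=|S_k|$, we choose
$$
\Omega_k=\tau_k(J^{(k)})^{-1},\qquad 
\tau_k^{1+\beta s_k/2}=(1+\beta)^{-1-s_k/2}(2\pi)^{-\beta s_k/2}(\det J^{(k)})^{\beta/2}.
$$
The eigenvalues of $\Omega_k$ are bounded above and below in terms of $(q,\beta,\Gamma)$. Hence Assumption 3.2 holds with $F_k(x)$ a constant multiple of $1+|x^{(k)}|$, and $B_3$ is bounded.

For $\beta>0$, the difference $h_k(t)-h_k(0)$ equals
$$
1-\exp\Big\{-\frac{\beta\,t^\top\Omega_k^{-1}t}{2(1+\beta)}\Big\}
$$
multiplied by a factor that is bounded below. For $\beta=0$, it equals $t^\top\Omega_k^{-1}t/2$. Thus (2) holds with a uniform constant.

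The estimating function of component $k$ is $\psi^{(k)}(x\mid t)=-f_{t,k}^\beta(x)\,\Omega_k^{-1}(x^{(k)}-t)$. A Gaussian integration gives
$$
\mathrm E\nabla_t\psi^{(k)}(X\mid0)=(1+\beta)^{-1-s_k/2}(2\pi)^{-\beta s_k/2}(\det\Omega_k)^{-\beta/2}\,\Omega_k^{-1}=J^{(k)}.
$$
Therefore $J_\beta=J$.

It remains to choose the joint law. Put $m_k=(J^{(k)})^{-1}y_{S_k}$, so that $|m_k|\le2\sqrt q$. Choose $\eta=\eta(q,\beta,\Gamma)>0$ so small that every $\Omega_k-\eta^2m_km_k^\top$ is positive definite. Define
$$
X^{(k)}=\theta_{S_k}+\eta N_0m_k+E_k,
$$
where $N_0\sim N(0,1)$ and the vectors $E_k\sim N(0,\Omega_k-\eta^2m_km_k^\top)$ are all independent. This law has the required margins.

Since $\psi^{(k)}$ is a function of $x^{(k)}-t$, Gaussian integration by parts gives
$$
\mathrm E[N_0\psi^{(k)}(X\mid0)]=-\eta J^{(k)}m_k=-\eta y_{S_k}.
$$
It follows that $\mathrm E[N_0\,\mathrm{IF}(X)]=\eta J^{-1}Dy=\eta u$. By the Cauchy–Schwarz inequality, $(\Sigma_\beta)_{aa}\ge\eta^2u_a^2$ for every $a$, which proves (5).

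*Step 4: failure of (ii) and (iii).* Suppose that $\mathfrak D$ is not stable. Then (5) gives models indexed by $\ell$, with common regularity constants, and coordinates $a=a_\ell$ such that $\sigma_\ell^2=(\Sigma_\beta)_{aa}\to\infty$.

For each fixed $\ell$, Corollary 3.1 provides $n_\ell\ge\ell$ with $P(\sqrt{n_\ell}\,|\widehat\theta_a|>\sigma_\ell)\ge1/4$. Thus (ii) fails.

Now take instead $n_\ell=\lceil\sigma_\ell\rceil$. The variable $\sqrt{n_\ell}\,\widehat\theta_a$ lies in $[-\sqrt{n_\ell},\sqrt{n_\ell}]$, whereas the $N(0,\sigma_\ell^2)$ probability of $[-\sqrt{n_\ell}-1,\sqrt{n_\ell}+1]$ tends to zero. Thus (iii) fails. ∎

### A.5 Proof of Proposition 3.1

We use the following lemma, which is needed again in Appendix B.

**Lemma A.4.** *Suppose that Assumptions 3.1 and 3.2 and condition (2) hold. Let $\widetilde h_k$ be twice continuously differentiable, with first and second partial derivatives within $\delta$ of those of $h_k$ on $\Theta_k$. Let $\widetilde\theta$ minimize $\sum_kw_k\widetilde h_k$ over $\Theta$. Then $\|\widetilde\theta-\theta^*\|_\infty\le\Lambda\delta/\lambda$.*

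*If $\delta\le c/\Lambda$, then $\widetilde\theta$ is at distance at least $1/(2B)$ from the boundary of $\Theta$, and for all $k$ and $t\in\Theta_k$,*
$$
\widetilde h_k(t)-\widetilde h_k(\widetilde\theta)-\nabla\widetilde h_k(\widetilde\theta)^\top(t-\widetilde\theta_{S_k})\ge\frac\lambda4|t-\widetilde\theta_{S_k}|^2 . \tag{11}
$$

*Proof.* The bound on $\widetilde\theta-\theta^*$ follows from Lemmas A.2(a) and A.1, and it implies the statement about the boundary.

Put $s^*=\theta^*_{S_k}$ and $s=\widetilde\theta_{S_k}$, and let
$$
b(t,s)=h_k(t)-h_k(s)-\nabla h_k(s)^\top(t-s).
$$
By (2), $\nabla h_k(s^*)=0$ and $\nabla^2h_k(s^*)\succeq2\lambda I$. Since the third derivatives are bounded, there is $r_1=r_1(q,B,\lambda)>0$ such that $\nabla^2h_k\succeq\lambda I$ at all points of $\Theta_k$ within $2r_1$ of $s^*$. Take $c$ so small that $|s-s^*|\le r_1$.

If $|t-s|\le r_1$, Taylor's formula gives $b(t,s)\ge\lambda|t-s|^2/2$. Suppose that $|t-s|>r_1$. The function $s'\mapsto b(t,s')-\lambda|t-s'|^2$ is $C$-Lipschitz on $\Theta_k$, and it is nonnegative at $s^*$ by (2). Hence, for small enough $c$,
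$$
b(t,s)\ge\lambda|t-s|^2-C|s-s^*|\ge\lambda|t-s|^2/2 .
$$
Replacing $h_k$ by $\widetilde h_k$ changes $b(t,s)$ by at most $q\delta|t-s|^2/2$. Since $\delta\le c$, this proves (11). ∎

The bound on the influence function in Proposition 3.1 is Lemma A.2(b). For the rest, apply Lemma A.4 at $G_0$ with $\widetilde h_k=\mathrm E_GV_k$ and $\delta=2B\tau$. This gives the bound on the bias and Assumption 3.1. Assumption 3.2 holds because $B_\infty\le B$. Multiply (11) by $w_k$ and sum over $k$. The linear terms cancel, because $\widetilde\theta$ is an interior minimizer, and what remains is Assumption 3.3 with constant $\lambda/4$. ∎

### A.6 Proof of Proposition 3.2

Put $\widehat{\mathbf H}=\nabla^2\widehat H(\widehat\theta)$ and $\Delta=\widehat\theta-\theta^*$. The absolute sum of row $a$ of $D^{-1}(\widehat{\mathbf H}-\mathbf H)$ is at most
$$
C\sum_{k\ni a}\frac{w_k}{D_a}\big(Z_k+\epsilon+|\Delta_{S_k}|\big),
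$$
whose $L^r$ norm is at most $C\Lambda\delta_r$. Taking $r=2+\log p$ gives $\|D^{-1}(\widehat{\mathbf H}-\mathbf H)\|_{\infty\to\infty}=O_P(\nu_n)$. By Lemma A.2(b) and the Neumann series, $\widehat{\mathbf H}$ is invertible with probability tending to one, and $\|\widehat{\mathbf H}^{-1}D-\mathbf H^{-1}D\|_{\infty\to\infty}=O_P(\nu_n)$.

The coordinates of $g$ in (7) are bounded by $B$ and are $qB$-Lipschitz in $\theta$ for the maximum norm. By Corollary 3.2(a), the function $\widehat{\mathrm{IF}}(x)=-\widehat{\mathbf H}^{-1}Dg(x\mid\widehat\theta)$ therefore satisfies
$$
\sup_x\|\widehat{\mathrm{IF}}(x)-\mathrm{IF}(x)\|_\infty=O_P(\nu_n).
$$
Also, (7) and the row-sum bound give $n^{-1}\sum_i|\mathrm{IF}_a(Y_i)-\mathrm{IF}_a(X_i)|\le C\Lambda\epsilon$ for every $a$.

Hence $\widehat\Sigma_\beta=n^{-1}\sum_i\widehat{\mathrm{IF}}(Y_i)\widehat{\mathrm{IF}}(Y_i)^\top$ differs from $n^{-1}\sum_i\mathrm{IF}(X_i)\mathrm{IF}(X_i)^\top$ by $O_P(\nu_n)$, uniformly over entries. Hoeffding's inequality for these $p^2$ bounded averages completes the proof. ∎

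## Appendix B Derivations for Specific Designs and Models

### B.1 Proof of Proposition 2.1

Let $(u,\mathbf 1)$ satisfy (1), and write $k\sim A$ if $S_k$ meets $A$. The right side of (1) is at most
$$
\Gamma\sum_{k\sim A}w_k\Big(\sum_{a\in S_k\cap A}u_a\Big)\Big(1+\sum_{b\in S_k\setminus A}u_b\Big)
\le q\Gamma\sum_{k\sim A}w_k|u_{S_k\cap A}|\big(1+|u_{S_k\setminus A}|^2\big)^{1/2}.
$$
The Cauchy–Schwarz inequality then gives
$$
\sum_{a\in A}D_au_a^2=\sum_kw_k|u_{S_k\cap A}|^2\le Q\sum_{k\sim A}w_k\big(1+|u_{S_k\setminus A}|^2\big). \tag{12}
$$

(a) Let $I$ be a uniformly distributed $m$-element subset of $\{1,\dots,d\}$. For $|U|\le m$, define
$$
e(U)=\sum_{a:\,T(a)\supset U}u_a^2\,P\big(T(a)\subset I\mid U\subset I\big).
$$
Apply (12) to $A=\{a:T(a)\supset U\}$. Every component that meets $A$ has $I\supset U$. Dividing by the number of sets $I\supset U$ gives
$$
e(U)\le\omega Q\Big\{1+\sum_{a:\,T(a)\not\supset U}u_a^2\,P\big(T(a)\subset I\mid U\subset I\big)\Big\}.
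$$
If $T$ has $s$ elements outside $U$, then
$$
P(T\subset I\mid U\subset I)=\prod_{i=0}^{s-1}\frac{(m-|U|-i)_+}{d-|U|-i}.
$$
Each factor is nonincreasing in $|U|$. Replacing $U$ by $T\cap U$ leaves $s$ unchanged, and so it cannot decrease this probability. Grouping the terms according to $U'=T(a)\cap U$, we obtain
$$
e(U)\le\omega Q\Big\{1+\sum_{U'\subsetneq U}e(U')\Big\}.
$$
By induction, $e(U)\le2^{j(j+1)/2}(\omega Q)^{j+1}$ whenever $|U|\le j$. Since $u_a^2\le e(T(a))$, part (a) follows.

(b) Put $E_j=\sum_{b\in A_j}D_bu_b^2$. By (12), $E_j\le Q\{v(j)D_a+E_{j+1}-E_j\}$. Equivalently,
$$
E_j\le\frac Q{1+Q}\{v(j)D_a+E_{j+1}\}.
$$
The sequence $E_j$ is bounded and $E_0=D_au_a^2$, so iteration proves (b).

(c) Let $u_a=(3/2)^{\ell/2}/12$ when $a$ lies $\ell$ levels above the leaves. For an internal vertex $a$, the squares of $u$ at its two children add up to $4u_a^2/3$.

Given $A$, let $E_{\rm int}$ and $E_{\rm leaf}$ be the sums of $u_a^2$ over its internal vertices and its leaves. Let $E_{\rm out}$ be the sum of $u_b^2$ over the vertices $b\notin A$ whose parent is in $A$. Summing over the children of vertices in $A$ gives $\frac43E_{\rm int}\le E_{\rm int}+E_{\rm leaf}+E_{\rm out}$. Since $D_a\le3$,
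$$
\sum_{a\in A}D_au_a^2\le12E_{\rm leaf}+9E_{\rm out}\le\sum_{a\in A}D_au_a+9\sum_{a\in A}\sum_{b\notin A}D_{ab}u_au_b .
$$
The last step uses that $u=1/12$ at the leaves and that $u$ decreases from parent to child. Thus $(u,\mathbf 1)$ satisfies (1) with $\Gamma=9$, and the value at the root proves (c). ∎

### B.2 Proof of Theorem 3.3

**Part (a).** This follows from Example 3.1 and Proposition 2.1(a), with $m=2$ and $q=5$.

**Part (b).** In this part, $k$ indexes pairs of variables. For a bivariate Gaussian parameter $t$ with mean $\mu_t$ and covariance $\Omega_t$, write $f_t^\beta=\kappa(t)e_t$, where
$$
\kappa(t)=(2\pi)^{-\beta}(\det\Omega_t)^{-\beta/2},\qquad e_t(x)=\exp\{-\tfrac\beta2(x-\mu_t)^\top\Omega_t^{-1}(x-\mu_t)\}.
$$
Let $s=\theta_{0,S_k}$. We first show that there is $\gamma=\gamma(\beta,M)>0$ such that
$$
h_k(t)-h_k(s)\ge\gamma\{1+\kappa(t)\}\qquad\text{for all }t\notin\Theta_k . \tag{13}
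$$

The left side is the DPD between $f_s$ and $f_t$. Since $\int f_t^{1+\beta}=\kappa(t)/(1+\beta)$, Hölder's inequality bounds it below by $\kappa(t)/(1+\beta)-C\kappa(t)^{\beta/(1+\beta)}$. This proves (13) for large $\kappa(t)$. It remains to bound the DPD away from zero.

Suppose that it tends to zero along a sequence $(s_\ell,t_\ell)$, with each $t_\ell$ outside the box. Passing to a subsequence, we may assume that $s_\ell$ converges to an interior point $s$ of the box. We may also assume that the nonnegative integrand
$$
f_{t_\ell}^{1+\beta}-(1+1/\beta)f_{t_\ell}^\beta f_{s_\ell}+f_{s_\ell}^{1+\beta}/\beta
$$
tends to zero almost everywhere. This integrand equals $f_{s_\ell}^{1+\beta}\chi(f_{t_\ell}/f_{s_\ell})$, where $\chi(y)=y^{1+\beta}-(1+1/\beta)y^\beta+1/\beta$. The function $\chi$ vanishes at $1$, decreases strictly on $[0,1]$ and increases strictly on $[1,\infty)$. Hence $f_{t_\ell}\to f_s$ almost everywhere. By Scheffé's lemma the Gaussian laws converge, and so $t_\ell\to s$. This contradiction proves (13).

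Now fix a small $\delta>0$, and consider the event on which the following hold for all $k$:

1. The first and second partial derivatives of $\widehat h_k-h_k$ are bounded by $\delta$ on $\Theta_k$.
2. For all nondegenerate $t$, $|n^{-1}\sum_ie_t(Y_i)-\mathrm Ee_t(X)|\le\delta$, where $e_t$ is applied to the variables of pair $k$.

Lemma A.3, with $r$ a small multiple of $n$, gives $P(Z_k>\delta/2)\le Ce^{-cn}$. Also, $e_t=\int_0^1\mathbf 1\{e_t>y\}\,dy$, and the sets $\{e_t>y\}$ are ellipses, which form a Vapnik–Chervonenkis class. So the clean-sample supremum in item 2 exceeds $\delta/2$ with probability at most $Ce^{-cn}$. Contamination adds at most $2B\epsilon$ in item 1 and at most $\epsilon$ in item 2. After decreasing $c$, a union bound over pairs shows that the event has probability at least $1-Ce^{-cn}$ when $\epsilon\le c$ and $\log d\le cn$.

On this event Lemma A.4 applies to $\widehat h_k$. Since $\nabla h_k(s)=0$, it also yields
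$$
|\nabla\widehat h_k(\widehat\theta)|\le C\delta,\qquad|\widehat h_k(\widehat\theta)-\widehat h_k(s)|\le C\delta,
$$
with $C$ independent of $\delta$. For $t\notin\Theta_k$ and small $\delta$, (13) and item 2 give
$$
\widehat h_k(t)-\widehat h_k(s)\ge\gamma\{1+\kappa(t)\}-(1+1/\beta)\delta\{\kappa(t)+\kappa(s)\}\ge\gamma/2 .
$$

Let $\pi$ be the coordinatewise projection onto the box. We conclude that, for every nondegenerate $t\ne\widehat\theta_{S_k}$,
$$
\widehat h_k(t)-\widehat h_k(\widehat\theta)>\nabla\widehat h_k(\widehat\theta)^\top\{\pi(t)-\widehat\theta_{S_k}\}.
$$
Inside $\Theta_k$ this follows from (11). Outside $\Theta_k$, the left side is at least $\gamma/2-C\delta$ and the right side is at most $C\delta$. Both sides vanish at $t=\widehat\theta_{S_k}$. Summing over $k$, we find for every $\theta\in\Theta^\infty\setminus\{\widehat\theta\}$ that
$$
\widehat H(\theta)-\widehat H(\widehat\theta)>\nabla\widehat H(\widehat\theta)^\top\{\pi(\theta)-\widehat\theta\}=0,
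$$
because $\widehat\theta$ is interior to $\Theta$. This proves (b).

**Part (c).** Now $j$ and $k$ index variables, and $\tilde x_j=(x_j-\mu_j)/\sigma_j$. The parameter $\rho=\rho_{jk}$ occurs in only one component. Let $f$ be the density of that component and $\dot\ell$ its score. The corresponding row of $J_\beta\,\mathrm{IF}=-\psi_\beta$ reads
$$
\sum_b\Big(\int\dot\ell_\rho\dot\ell_bf^{1+\beta}\Big)\mathrm{IF}_b(x)=\dot\ell_\rho(x)f^\beta(x)-\int\dot\ell_\rho f^{1+\beta}, \tag{14}
$$
where $b$ runs over the five parameters of the pair. The coefficients on the left and the function on the right are Lipschitz in $\rho$, uniformly in $x$.

At $\rho=0$ we have $\dot\ell_\rho=\tilde x_j\tilde x_k$, and each of the other four scores depends on only one variable. Their coefficients therefore vanish by symmetry. With $\kappa_0=(2\pi\sigma_j\sigma_k)^{-\beta}$, the remaining coefficient is $\kappa_0(1+\beta)^{-3}$, and the right side is $\kappa_0\tilde x_j\tilde x_ke^{-\beta(\tilde x_j^2+\tilde x_k^2)/2}$. All $\mathrm{IF}_b$ are bounded by Lemma A.2(b). Hence (14) gives
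$$
\mathrm{IF}_{\rho_{jk}}(x)=\varphi(\tilde x_j)\varphi(\tilde x_k)+r_{jk}(x),\qquad\sup_x|r_{jk}(x)|\le C|\rho_{jk}|,
$$
where $\varphi(y)=(1+\beta)^{3/2}ye^{-\beta y^2/2}$.

Let $P_n$ be the empirical measure, $P=G$, and $W=(\varphi(\tilde X_j))_{j\le d}$. Since $\mathrm{IF}$ is centred, $\widehat R-R$ is the sum of the following three symmetric matrices with zero diagonal.

The first is the off-diagonal part of $(P_n-P)WW^\top$. The function $\varphi$ is odd and Lipschitz, so Gaussian concentration gives $\mathrm Ee^{v^\top W}\le e^{s^2|v|^2/2}$ for all $v$, with $s^2=C\|R\|_{\rm op}$. For any such vector,
$$
\mathrm E\|(P_n-P)WW^\top\|_{\rm op}\le Cs^2\big(\sqrt{d/n}+d/n\big)
$$
(Wainwright, 2019, Theorem 6.5). Removing the diagonal at most doubles the operator norm.

The second has entries $(P_n-P)r_{jk}$. Its expected squared Frobenius norm is at most $C\operatorname{tr}(R^2)/n\le Cd\|R\|_{\rm op}/n$.

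The third has entries $\mathcal R_{\rho_{jk}}$. By (4) with $r=4$, its expected squared Frobenius norm is at most $Cd^2/n^2$.

Since $\|R\|_{\rm op}\ge1$, adding these bounds proves the inequality in (c). The last assertion follows from Weyl's inequality and part (b). ∎
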